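\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\widetilde{\mathbf{S}}}
\newcommand{\xis}{\xi^{\mathfrak{s}}}
\newcommand{\Xs}{X^{\mathfrak{s}}}
\newcommand{\WR}{W_{\mathbb{R}_+}}
\newcommand{\AR}{A_{\mathbb{R}_+}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{The Transferability Bound for Downsampled Sparse Graph
Convolutional Networks by Counting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
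\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) for large sparse graphs are often
trained on small samples. Shu, Sheng, Ji, Feng and Hu bounded the
expected error of this transfer through the spectral theory of
stretched graphons. In this paper, we give a short finite-dimensional
proof. We compare each GCN with the same network on the graph without
edges, so that the only information needed about the random graph is
its expected number of edges. The argument keeps the leading constant,
removes two of the four terms of the bound, and needs no continuity of
the kernel. It also reveals that the printed inequality omits a width
factor in its signal term and is false without it. We prove the
corrected inequality for all graph sizes. We recover the printed one
under an explicit condition, which holds for large graphs whenever the
Lipschitz constant of the filters is positive.
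\end{abstract}

\section{Introduction}
The weights of a graph convolutional network (GCN) do not depend on the
number of nodes. They can therefore be learned on a small sample of a
large graph and then used on the whole graph. A transferability theorem
bounds the difference between the two outputs.

For graphs of bounded expected average degree, such a theorem is the
main result of Shu, Sheng, Ji, Feng and Hu \cite[Theorem~1]{shu}. Their
proof identifies each GCN with a network on a stretched graphon, a
notion from \cite{borgs}. It then estimates the distance from each
sampled graphon to the generating one, perturbs the eigenvalues,
controls the change of eigenfunctions, and carries these errors through
the layers. This leads to a natural question: which of these steps does
the inequality need?

Related research also proceeds by comparison with a limit object. The
spectral method goes back to Ruiz, Chamon and Ribeiro
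\cite{ruiz20,ruiz23}. Maskey, Levie and Kutyniok \cite{maskey} use
operator Lipschitz estimates instead, with a constant that depends on
further smoothness of the filter. Other works \cite{velasco,levin}
derive transferability from general continuity properties, and sparse
graphs have been treated through graphops \cite{le,amran}. To apply
these approaches here, one would still have to estimate the distance
between a random graph and its limit. We know of no other proof of the
bound in \cite{shu}.

This paper avoids that estimate by comparing with the \textbf{zero
matrix}. It is diagonal in every basis, so no perturbation theory is
required, and its Frobenius distance to an adjacency matrix is
determined by the number of edges. The ingredients are familiar. The
induction over layers is that of Gama, Bruna and Ribeiro
\cite[Theorem~4]{gama}. A filter is compared with its value at zero in
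\cite[Appendix~A]{ruiz23}, on a band of small eigenvalues. The estimate
for the sampled signal is \cite[Lemma~2]{shu}, and rests on a classical
identity for order statistics \cite{bobkov}. We prove all that we use.
What we add is the observation that comparison with zero, applied to
the whole spectrum, costs no more than the first term of the bound.

\textbf{Contributions:}
\begin{itemize}
\item We prove a transferability theorem from one induction and three
second moments. It implies \cite[Theorem~1]{shu}, with an omitted width
factor restored, and has fewer terms and fewer assumptions.
\item We show by a counterexample that the correction is necessary, and
we give an explicit condition under which the inequality holds exactly
as printed.
\end{itemize}

\section{Preliminaries}
In this section, we define GCNs and the network with which they will be
compared. We write $\|\cdot\|$ for the Euclidean norm of a vector,
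$\|\cdot\|_\Fr$ for the Frobenius norm of a matrix, and $\|\cdot\|_2$
for the $L^2$ norm of a function.

Consider $L$ layers with widths $F_0=F_L=1$ and $F_l=F$ for $0<l<L$.
Given a real symmetric $m\times m$ matrix $\bA$ and an input
$\bx\in\mathbb{R}^m$, the features are $\by^0_1=\bx$ and
\begin{equation}
\by^l_f=\sigma\Bigg(\sum_{g=1}^{F_{l-1}}h^l_{fg}(\bA)\,\by^{l-1}_g\Bigg),
\quad 1\le f\le F_l .
\label{layer}
\end{equation}
The filters $h^l_{fg}$ are real polynomials, and the activation
$\sigma$ acts entrywise. The output is $\Phi(\bA,\bx)=\by^L_1$. The
filters are the same on every graph and are omitted from the notation.

\begin{definition}
(Graph-free Network). Let $\psi:\mathbb{R}\to\mathbb{R}$ be the scalar
network obtained from (\ref{layer}) by replacing each $h^l_{fg}(\bA)$
with the number $h^l_{fg}(0)$. Its \emph{gain} $G$ is its least
Lipschitz constant.
\end{definition}

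Since $h(\mathbf{0})=h(0)\mathbf{I}$, we have
$\Phi(\mathbf{0},\bx)=\psi(\bx)$, with $\psi$ applied entrywise.

\section{The Sparse Model and Its Downsampling}
We recall the setting of \cite{shu}, including the conventions that are
fixed in its appendices.

\subsection{The Two Random Graphs}
The model consists of a symmetric integrable kernel
$\WR:\mathbb{R}_+^2\to[0,1]$, a scale $t_N>0$, and a signal
$X:[0,1]\to\mathbb{R}$. Fix $N\ge2$ and $1\le n\le N$, and put
\begin{equation}
W(u,v)=\WR(t_Nu,t_Nv),\quad \epsilon=\iint_{[0,1]^2}W>0 .
\end{equation}

For $m\in\{N,n\}$, draw $u_1,\dots,u_m$ independently and uniformly
from $[0,1]$. Join distinct nodes $i,j$ with probability $W(u_i,u_j)$,
and give node $i$ the value $X(u_i)$. As in \cite[Appendix~B]{shu},
list the nodes in increasing order $u_{(1)}\le\dots\le u_{(m)}$. Let
$\bS_m$ and $\bx_m$ be the resulting adjacency matrix and signal. The
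graphs are simple, in agreement with the edge count in \cite{shu};
loops are discussed at the end of Appendix~\ref{app_thm}. The two
samples may have any joint distribution. For example, they may be
independent, or the small graph may be a random induced subgraph of the
large one.

Both graphs are drawn from $W$, so both have expected edge density
$\epsilon$. The expected average degree of the large graph is
$d=(N-1)\epsilon$, which \cite{shu} approximates by $N\epsilon$. We use
only $d\le N\epsilon$, so either value is allowed.

\subsection{Normalization and Assumptions}
The GCN is run on $\tS_m=\bS_m/(m\sqrt{2\epsilon})$. For
$\by\in\mathbb{R}^m$, let $\xis(\by)$ be the step function that equals
$\by(i)$ on the $i$th of $m$ equal subintervals of
$[0,1/\sqrt{2\epsilon}]$. On the same interval, let
$\Xs(u)=X(\sqrt{2\epsilon}\,u)$.\footnote{This is the stretching in the
appendices of \cite{shu}. Its main text defines $\Xs$ with
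$\sqrt{\epsilon}$, which only makes the upper bounds larger.} The map
$\xis$ is linear, and
\begin{equation}
\|\xis(\by)\|_2^2=\frac{\|\by\|^2}{m\sqrt{2\epsilon}},\qquad
\|\Xs\|_2^2=\frac{\|X\|_2^2}{\sqrt{2\epsilon}} .
\label{norms}
\end{equation}
The expected transfer error is
\begin{equation}
\Err=\E\big\|\xis(\Phi(\tS_N,\bx_N))-\xis(\Phi(\tS_n,\bx_n))\big\|_2 .
\end{equation}
The assumptions of \cite{shu} are as follows.

\textbf{AS1}: $\WR$ is $\AR$-Lipschitz in each variable.

\textbf{AS2}: $X$ is $A_s$-Lipschitz.

\textbf{AS3}: Every filter $h$ is $A_h$-Lipschitz, and $|h|\le1$.

\textbf{AS4}: $\sigma$ is $1$-Lipschitz, and $\sigma(0)=0$.

A nonconstant polynomial is unbounded on $\mathbb{R}$, so AS3 refers to
a range of frequencies. We take any set $J$ that contains $0$ and,
almost surely, the eigenvalues of $\tS_N$ and $\tS_n$. The proof in
\cite{shu} applies AS3 at these points as well.

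\section{Transferability of Downsampled Networks}
To state the bounds, put $r=N^{-1/2}+n^{-1/2}$ and
\begin{equation}
\begin{aligned}
C_h&=\sqrt2\,LF^{L-1}A_h\|\Xs\|_2,\qquad C_s=A_s\big/\sqrt{6\sqrt2},\\
M&=C_h\frac{\AR}{\sqrt6}\sqrt{\frac Nd}\bigg(1+\sqrt{\frac Nn}\bigg),\\
C_m&=4LF^{L-1}\|X\|_2\,\Delta h,\qquad T=C_s(N/d)^{1/4}\,r .
\end{aligned}
\end{equation}
Here $\Delta h\ge0$ is half the largest oscillation of a filter over
the eigenvalues of the stretched graphon, that is, over the eigenvalues
of the integral operator with kernel $W/\sqrt\epsilon$. For
$t_N=\sqrt N$ and under AS1--AS4, Theorem~1 of \cite{shu} asserts that
\begin{equation}
\Err\le C_h+M+C_m+T .
\label{printed}
\end{equation}

\begin{theorem}
(Transferability by Counting Edges). Under AS2--AS4, for every kernel
and every scale $t_N$, we have $G\le F^{L-1}$ and
\begin{equation}
\Err\le C_h+G\,C_s\,\epsilon^{-1/4}\,r\le C_h+G\,T .
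\label{main}
\end{equation}
\label{thm}
\end{theorem}

\begin{corollary}
(The Bound of Shu \emph{et al.}). Let $t_N=\sqrt N$ and assume
AS1--AS4. Then
\begin{equation}
\Err\le C_h+M+C_m+F^{L-1}T .
\label{corrected}
\end{equation}
Moreover, (\ref{printed}) holds as printed whenever
\begin{equation}
(G-1)A_s\sqrt d\le\sqrt2\,LF^{L-1}A_h\AR\|X\|_2\,N .
\label{cond}
\end{equation}
\label{cor}
\end{corollary}

Both statements are proved in the appendices.

\textbf{Discussion}. The first term of (\ref{main}) is the first term
of (\ref{printed}), with the same constant. It accounts for the entire
effect of the edges. The kernel term $M$, which is of order
$C_hN/\sqrt{nd}$, and the spectral term $C_m$ are not needed.

The second term of (\ref{main}) is the sampling error of the signal,
multiplied by the gain. This factor is absent from (\ref{printed}).
When the layer recursion is unrolled in \cite[Appendix~D]{shu}, the
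input error receives the coefficient $F_0=1$. However, layer $l$ sums
over $F_{l-1}$ features, so that recursion gives the coefficient
$F^{L-1}$, as in (\ref{corrected}). Section~\ref{examples} shows that
(\ref{printed}) is false without a correction or a further condition.

Condition (\ref{cond}) is mild. It holds for all sizes if $G\le1$. This
covers $L=1$, $F=1$, and every network whose filters have no constant
term. For an arbitrary network with $A_h>0$ and $X\ne0$, it holds as
soon as
\begin{equation}
N\ge\frac{A_s\|\WR\|_1^{1/2}}{\sqrt2\,LA_h\AR\|X\|_2},
\label{threshold}
\end{equation}
because $G\le F^{L-1}$ and $d\le N\epsilon\le\|\WR\|_1$. Here $\AR>0$,
since a nonzero integrable kernel is not constant. The threshold
involves neither $n$ nor $F$. If $X=0$, then $\Err=0$.

Neither (\ref{printed}) nor (\ref{main}) shows that the error tends to
zero, since both contain $C_h$. In fact, our proof applies unchanged to
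graphs drawn from two unrelated graphons with the same integral
$\epsilon$. The inequality therefore does not measure topological
similarity. This remark does not concern the experiments in \cite{shu},
or the variant in its Appendix~D in which $C_h$ is multiplied by a
kernel-dependent factor smaller than one.

\section{Examples}\label{examples}
We give one example in which (\ref{printed}) holds and one in which it
fails. In both, $t_N=\sqrt N$, $X(u)=u$, and $\sigma$ is the ReLU.

The first example uses the kernel $e^{-u-v}$, on which the experiments
of \cite{shu} are based. Here $\AR=A_s=\|\WR\|_1=1$ and
$\|X\|_2=1/\sqrt3$. By (\ref{threshold}), the printed inequality holds
for every width and every $n$ once $A_h\ge\sqrt{3/2}\,/(LN)$.

The second example shows what happens for flatter filters.

\begin{proposition}
(Necessity of the Width Factor). Fix $L\ge2$, sizes $n<N$, and a kernel
satisfying AS1 with $\epsilon>0$. For every sufficiently large $F$,
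inequality (\ref{printed}) fails for some network satisfying AS3 and
AS4. The filters can be chosen constant or nonconstant.
\end{proposition}

\textit{Proof.} Let $J=[-\epsilon^{-1/2},\epsilon^{-1/2}]$. This
interval contains the eigenvalues of $\tS_N$, $\tS_n$ and the stretched
graphon. Take every filter to be $h(\lambda)=1-\eta\lambda^2$, where
$0\le\eta\le\epsilon$. Then AS3 holds with $A_h=2\eta/\sqrt\epsilon$,
and $\Delta h\le\eta/\epsilon$. Also $\psi(s)=F^{L-1}s$ for $s\ge0$.

Put $D=\E\|\xis(\bx_N)-\xis(\bx_n)\|_2$. Almost surely the first step
function takes $N$ distinct values and the second only $n$, so $D>0$.
The triangle inequality and estimate (\ref{half}) of
Appendix~\ref{app_thm} give
\begin{equation}
\Err\ge F^{L-1}D-C_h .
\end{equation}
Neither $D$ nor $T$ depends on $F$ or $\eta$. Fix any $F$ with
$F^{L-1}D>T$. The terms $C_h$, $M$ and $C_m$ are $O(\eta)$, so
(\ref{printed}) fails for $\eta=0$ and for all small $\eta>0$.
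\hfill$\blacksquare$

The case $\eta=0$ also shows that the factor $F^{L-1}$ in
(\ref{corrected}) cannot be replaced by one of smaller order in $F$.

\appendices

\section{Proof of the Sampling Lemma}
\begin{lemma}
Under AS2, for $m\in\{N,n\}$,
\begin{align}
\E\|\tS_m\|_\Fr^2&\le 1/2,\label{m1}\\
\E\|\xis(\bx_m)\|_2^2&=\|\Xs\|_2^2,\label{m2}\\
\E\|\xis(\bx_m)-\Xs\|_2^2&\le C_s^2\,\epsilon^{-1/2}/m .\label{m3}
\end{align}
\end{lemma}

\textit{Proof.} The number $\|\bS_m\|_\Fr^2$ is twice the number of
edges, so its mean is $m(m-1)\epsilon$. Dividing by $2\epsilon m^2$
gives (\ref{m1}). Sorting does not change $\|\bx_m\|$, so
$\E\|\bx_m\|^2=m\|X\|_2^2$. With (\ref{norms}), this gives (\ref{m2}).

For (\ref{m3}), let $Q(u)=u_{(i)}$ on $[\frac{i-1}m,\frac im)$. We have
$\E\int_0^1Q^2=\E u_1^2=1/3$. The $m+1$ gaps cut out by the sample are
identically distributed, so $\E u_{(i)}=i/(m+1)$. Hence
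\begin{equation}
\begin{aligned}
\E\int_0^1(Q(u)-u)^2du
&=\frac23-2\sum_{i=1}^m\frac{i}{m+1}\cdot\frac{2i-1}{2m^2}\\
&=\frac23-\frac{4m-1}{6m}=\frac1{6m}.
\end{aligned}
\end{equation}
By a change of variable, the left side of (\ref{m3}) equals
$\E\|X\circ Q-X\|_2^2/\sqrt{2\epsilon}$. By AS2, this is at most
$A_s^2/(6m\sqrt{2\epsilon})$, which is the right side.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm} and Corollary \ref{cor}}
\label{app_thm}
\begin{lemma}
Assume AS3 and AS4. Then $G\le F^{L-1}$, and for every symmetric $\bA$
with eigenvalues in $J$ and every $\bx$,
\begin{equation}
\|\Phi(\bA,\bx)-\psi(\bx)\|\le LF^{L-1}A_h\|\bA\|_\Fr\,\|\bx\| .
\end{equation}
\label{lem_zero}
\end{lemma}

\textit{Proof.} Put $p_0=1$ and $p_l=F_{l-1}p_{l-1}$, so that
$p_L=F^{L-1}$. The weights $h(0)$ of $\psi$ lie in $[-1,1]$. By
induction and AS4, each feature of $\psi$ in layer $l$ is a
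$p_l$-Lipschitz function of the input that vanishes at $0$. Thus
$G\le p_L$, and the features $\bz^l_f$ of $\Phi(\mathbf{0},\bx)$
satisfy $\|\bz^l_f\|\le p_l\|\bx\|$.

Put $\delta=A_h\|\bA\|_\Fr$. Every eigenvalue $\lambda$ of $\bA$ has
$|\lambda|\le\|\bA\|_\Fr$, so every filter has $|h(\lambda)|\le1$ and
$|h(\lambda)-h(0)|\le\delta$. Working in an orthonormal eigenbasis of
$\bA$, we get for all vectors $\by,\bz$
\begin{equation}
\begin{aligned}
&\|h(\bA)\by-h(0)\bz\|\\
&\quad\le\|h(\bA)(\by-\bz)\|+\|(h(\bA)-h(0)\mathbf{I})\bz\|\\
&\quad\le\|\by-\bz\|+\delta\|\bz\| .
\end{aligned}
\end{equation}
Let $\by^l_f$ be the features of $\Phi(\bA,\bx)$, and let
$e_l=\max_f\|\by^l_f-\bz^l_f\|$. Then $e_0=0$, and (\ref{layer}) and
AS4 give
\begin{equation}
e_l\le F_{l-1}\big(e_{l-1}+\delta\,p_{l-1}\|\bx\|\big).
\end{equation}
By induction, $e_l\le l\,p_l\,\delta\|\bx\|$. Take $l=L$.
\hfill$\blacksquare$

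\textit{Proof of Theorem \ref{thm}.} Let $m\in\{N,n\}$. We apply
Lemma~\ref{lem_zero} and (\ref{norms}), and then the Cauchy--Schwarz
inequality with (\ref{m1}) and (\ref{m2}):
\begin{equation}
\begin{aligned}
&\E\big\|\xis(\Phi(\tS_m,\bx_m))-\xis(\psi(\bx_m))\big\|_2\\
&\quad\le LF^{L-1}A_h\,\E\big\{\|\tS_m\|_\Fr\,\|\xis(\bx_m)\|_2\big\}\\
&\quad\le LF^{L-1}A_h\|\Xs\|_2/\sqrt2=C_h/2 .
\end{aligned}
\label{half}
\end{equation}
Since $\xis(\psi(\bx_m))=\psi\circ\xis(\bx_m)$ and $\psi$ is
$G$-Lipschitz, (\ref{m3}) gives
\begin{equation}
\E\big\|\xis(\psi(\bx_m))-\psi\circ\Xs\big\|_2
\le G\,C_s\,\epsilon^{-1/4}/\sqrt m .
\label{signal}
\end{equation}
The function $\psi\circ\Xs$ is the same for both sizes. Adding
(\ref{half}) and (\ref{signal}) for $m=N$ and $m=n$ proves the first
inequality of (\ref{main}). The second follows from
$1/\epsilon\le N/d$. \hfill$\blacksquare$

\textit{Proof of Corollary \ref{cor}.} Inequality (\ref{corrected})
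follows from (\ref{main}), since $M,C_m\ge0$ and $G\le F^{L-1}$. For
the second claim, put $\kappa=(2\epsilon)^{-1/4}r/\sqrt6$. Then
$C_s\epsilon^{-1/4}r=A_s\kappa\le T$, and by (\ref{norms}),
\begin{equation}
M=\sqrt2\,LF^{L-1}A_h\AR\|X\|_2\,\frac{N}{\sqrt d}\,\kappa .
\end{equation}
Thus (\ref{cond}) says that $(G-1)A_s\kappa\le M$, and
Theorem~\ref{thm} gives $\Err\le C_h+GA_s\kappa\le C_h+M+T$.
\hfill$\blacksquare$

\textbf{Loops}. Suppose that each node also receives a loop with
probability $W(u_i,u_i)$. Among the lemmas, only (\ref{m1}) changes.
For independent uniform $u,v$, AS1 gives
$\E W(u,u)-\epsilon\le\AR t_N\E|u-v|=\AR t_N/3$, so
\begin{equation}
\E\|\tS_m\|_\Fr^2\le\frac12\Big(1+\frac{\AR t_N}{3m\epsilon}\Big).
\end{equation}
Take $t_N=\sqrt N$ and use $\sqrt{1+a}\le1+\sqrt a$ in (\ref{half}).
The bound (\ref{main}) then increases by at most
\begin{equation}
\frac{C_h\,r}{2}\bigg(\frac{\AR\sqrt N}{3\epsilon}\bigg)^{1/2}
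\le\frac{M}{(2\AR\sqrt N)^{1/2}} .
\end{equation}
This is at most $M/2$ when $\AR\sqrt N\ge2$. For such $N$,
Corollary~\ref{cor} therefore holds with loops as well, provided that
the right side of (\ref{cond}) is halved.

\end{document}
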